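# Signal-to-Noise Ratios for Long-Horizon Policy Gradients via Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Frans, Rybkin, Levine and Kumar recently determined how the signal-to-noise ratio (SNR) of a policy gradient scales with the horizon under sparse, trajectory-level and turn-level rewards. Their proof expands the second moment of each estimator separately. We give a shorter proof by **conditioning on which turns succeed**. The sparse and turn-level estimators become two cases of one random sum. The trajectory-level estimator needs a single conditional variance, which determines its SNR up to a factor $1+o(1)$ on *every* reasoning graph. We recover the full theorem with one of its two regularity conditions removed, and show that the other is necessary for the stated trajectory-level rate. The accompanying bounds for general graphs follow in a few lines each.

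## 1 Introduction

When a task consists of many subproblems, a reward for the final answer alone is rarely nonzero. Progressive point matching [1] pays for each intermediate *reasoning point* that the policy reaches. Its main guarantee [1, Theorem 5.1] considers $n$ points, each attempted with success probability $p$. Sparse rewards give an SNR of order $p^{n/2}$. Under regularity conditions, partial credit gives order $n^{-1/2}$ when shared by the whole trajectory, and at least order $1/\log n$ when assigned turn by turn.

How much computation do these rates require? Our starting observation is that conditioning on successes leaves the scores of different turns independent. The sparse and turn-level estimators use only scores of *successful* turns, so their SNRs depend only on how many scores they use. The trajectory-level estimator uses all $n$ scores. However, reaching a pair of points affects only the scores of their prerequisites, and pairs with more than $O(\log n)$ prerequisites are too unlikely to matter. To leading order, its variance is what it would be if reward and score were independent.

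These observations give the whole proof (Section 4), which uses nothing beyond the law of total variance. The table compares it with the original. The first three rows make up the main theorem, and the last two belong to its general version (Section 5).

| Claim | Proof in [1] | Proof here |
|---|---|---|
| Sparse and turn-level SNRs | Two separate second-moment expansions | One two-line lemma |
| Trajectory-level $\Theta(n^{-1/2})$ | Expansion over four indices, with two regularity conditions | One conditional variance and a cutoff, with one condition |
| Turn-level $\Omega(1/\log n)$ | Entropy inequality | The same cutoff |
| Trajectory-level $\Omega(\sqrt{\log n}/n)$ on all graphs | Integral lemma, its corollary, a cutoff and a monotonicity argument | One further pointwise inequality |
| Turn-level gain $\Omega(\sqrt n/\log n)$ on all graphs | Separate variance lower bound by cases | Division of two formulas |

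## 2 Related Work

**Variance of policy gradients.** Roberts and Tedrake [2] use the SNR to predict the performance of policy gradient methods. Kuba et al. [3] bound the excess variance of centralized multi-agent estimators linearly in the number of agents, and separate its sources by the law of total variance. Pernot and Retault [4] compare turn-level and trajectory-level SNRs when most turns are routine.

Closest to this paper is Appendix A of Fu et al. [1], the only earlier proof of their theorem that we know. The model and the target rates are theirs. We also borrow two of their steps, and reprove both. One is the variance bound (7). The other is a cutoff at logarithmic depth, which they apply to single points in their Proposition A.2 to get a one-sided bound. We apply it to pairs and compare the result with the second moment of the reward. This makes the estimate two-sided on every graph.

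**Random sums and size biasing.** Lemma 4.2 is the classical mean and variance calculation for a random sum, associated with Wald [5] and with Blackwell and Girshick [6]. Studying a sum of indicators by conditioning one summand to equal $1$ is the standard size-bias construction [7, 8]. Our contribution is to show that these familiar tools suffice here. No result from these works is assumed.

## 3 Preliminaries

**Reasoning graphs.** We use the model of [1, Appendix A]. The points $[n]=\{1,\dots,n\}$ form a directed acyclic graph, and all of them are prerequisites of the goal $g$. Let $P_v$ consist of $v$ and its ancestors, and put $d_v=|P_v|$ and $d_{vw}=|P_v\cup P_w|$. Then
$$1\le\max(d_v,d_w)\le d_{vw}\le\min(n,\,d_v+d_w).$$

Turn $v$ has a success indicator $B_v\sim\mathrm{Bernoulli}(p)$, with $0<p<1$, and a real-valued projected score $x_v$. The pairs $(B_v,x_v)$ are independent over $v$ and satisfy
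$$\mathbb E[x_v]=0,\qquad \mathbb E[B_vx_v]=\mu\ne0,\qquad \mathbb E[B_vx_v^2]=\lambda,\qquad \mathbb E[x_v^2]=\eta.$$
Since $\mu\neq0$, we have $\eta>0$. The indicators of reaching $v$ and of reaching the goal are $I_v=\prod_{j\in P_v}B_j$ and $I_g=\prod_{j\in[n]}B_j$. Write
$$C=\sum_v I_v,\qquad D=\sum_v d_vI_v,\qquad S=\sum_v x_v.$$
Thus $\mathbb E[C]=\sum_vp^{d_v}$, $\mathbb E[D]=\sum_vd_vp^{d_v}$ and $\mathbb E[C^2]=\sum_{v,w}p^{d_{vw}}$. All three are at least $p$, because some point has $d_v=1$.

**Estimators.** The sparse, trajectory-level and turn-level estimators are, respectively,
$$Y_1=I_gS,\qquad Y_2=\frac1n\,CS,\qquad Y_3=\frac1n\sum_vI_vx_v.$$
Define $\mathrm{SNR}(Y)=|\mathbb E[Y]|/\sqrt{\mathrm{Var}(Y)}$. The factors $1/n$ do not affect it.

Asymptotic notation refers to $n\to\infty$. Implied constants depend only on the fixed parameters $p,\mu,\lambda,\eta$ and on the constants in any stated hypothesis.

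**Regularity conditions.** The two conditions in [1, Proposition A.3] are
$$\text{(R1)}\quad \mathbb E[C^2]=\Theta\big(\mathbb E[D]^2\big),\qquad\qquad \text{(R2)}\quad M:=\sum_{v,w}d_{vw}^2\,p^{d_{vw}}=O\big(\mathbb E[C^2]\big).$$
We never assume (R2).

## 4 Deriving Signal-to-Noise Ratios via Conditioning

The score of a successful turn has mean and variance
$$a:=\mathbb E[x_v\mid B_v=1]=\mu/p\neq0,\qquad \sigma^2:=\mathrm{Var}(x_v\mid B_v=1)=\lambda/p-a^2.$$
Put $\kappa=\sigma^2/a^2=p\lambda/\mu^2-1\ge0$.

**Theorem 4.1.** *The following hold for arbitrary reasoning graphs.*

*(i) Sparse outcome rewards:*
$$\mathrm{SNR}(Y_1)=\frac{p^{n/2}}{\sqrt{1-p^n+\kappa/n}}=\Theta(p^{n/2}).\tag{1}$$

*(ii) Trajectory-level rewards:*
$$\mathrm{SNR}(Y_2)=\Big(1+O\Big(\frac{\log^2n}{n}\Big)\Big)\frac{|a|\,\mathbb E[D]}{\sqrt{\eta n\,\mathbb E[C^2]}}.\tag{2}$$
*In particular, $\mathrm{SNR}(Y_2)=\Theta(n^{-1/2})$ if and only if (R1) holds.*

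*(iii) Turn-level rewards:*
$$\mathrm{SNR}(Y_3)=\frac{\mathbb E[C]}{\sqrt{\mathrm{Var}(C)+\kappa\,\mathbb E[C]}}=\Theta\Big(\frac{\mathbb E[C]}{\sqrt{\mathrm{Var}(C)}}\Big).\tag{3}$$
*If $\mathrm{Var}(C)=O(\mathbb E[C])$, this is $\Theta(\sqrt{\mathbb E[C]})$. If $\mathbb E[C^2]=O(\mathbb E[D]^2)$, it is $\Omega(\mathbb E[C]/\mathbb E[D])=\Omega(1/\log n)$.*

This contains Theorem 5.1 of [1] and the formal statements behind it: Propositions A.1, A.3, A.7 and A.9, and Corollary A.8. Two environments from that paper show how to read the formulas.

- **Independent points (Multi-Countdown).** Here $C=D$ is binomial, so $\mathrm{SNR}(Y_2)=\Theta(n^{-1/2})$ and $\mathrm{SNR}(Y_3)=\Theta(\sqrt n)$.
- **A chain (Matrix Manipulation).** Here $C$ is a truncated geometric variable and $D=C(C+1)/2$. All the moments above are $\Theta(1)$, so $\mathrm{SNR}(Y_2)=\Theta(n^{-1/2})$ and $\mathrm{SNR}(Y_3)=\Theta(1)$.

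**The conditioning principle.** Condition on the values of any chosen subset of the $B_j$. Each of these constraints involves only one pair $(B_j,x_j)$, so the pairs remain independent. A score whose indicator is fixed to $1$ now has mean $a$ and variance $\sigma^2$. A score whose indicator is not fixed still has mean $0$ and variance $\eta$.

### 4.1 Sparse rewards via random sums

**Lemma 4.2.** *Let $R\subseteq\{j:B_j=1\}$ be determined by $B=(B_1,\dots,B_n)$, and let $K=|R|$ have positive mean. Then $Z=\sum_{j\in R}x_j$ satisfies*
$$\mathrm{SNR}(Z)=\frac{\mathbb E[K]}{\sqrt{\mathrm{Var}(K)+\kappa\,\mathbb E[K]}}.$$

*Proof.* Given $B$, the sum $Z$ has mean $aK$ and variance $\sigma^2K$. Hence $\mathbb E[Z]=a\,\mathbb E[K]$, and the law of total variance gives $\mathrm{Var}(Z)=a^2\,\mathrm{Var}(K)+\sigma^2\,\mathbb E[K]$. ∎

*Proof of Theorem 4.1(i).* Take $R=[n]$ if $I_g=1$, and $R=\varnothing$ otherwise. Then $Z=Y_1$, and $K=nI_g$ has mean $np^n$ and variance $n^2p^n(1-p^n)$. Lemma 4.2 gives (1). ∎

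### 4.2 Trajectory-level rewards via one conditional variance

We first show that large prerequisite sets are negligible.

**Lemma 4.3.** $\mathbb E[D]=O(\log n)\,\mathbb E[C]$ *and* $M=O(\log^2n)\,\mathbb E[C^2]$.

*Proof.* Let $L=4\log_{1/p}n$. The sums $\mathbb E[D]=\sum_v d_vp^{d_v}$ and $M=\sum_{v,w} d_{vw}^2p^{d_{vw}}$ each have at most $n^2$ terms. A term whose exponent exceeds $L$ is at most $n^2p^L=n^{-2}$. Therefore
$$\mathbb E[D]\le L\,\mathbb E[C]+1,\qquad M\le L^2\,\mathbb E[C^2]+1.$$
The claims follow because $\mathbb E[C]$ and $\mathbb E[C^2]$ are at least $p$. ∎

*Proof of Theorem 4.1(ii).* Write $CS=\sum_vI_vS$. The event $I_v=1$ fixes $d_v$ indicators to $1$, so
$$\mathbb E[I_vS]=a\,d_v\,p^{d_v},\qquad \mathbb E[CS]=a\,\mathbb E[D].\tag{4}$$

Now take any $v,w$, possibly equal, and let $d=d_{vw}$. The event $I_vI_w=1$ has probability $p^d$ and fixes $d$ indicators to $1$. Given this event, $S$ has mean $ad$ and variance $\eta(n-d)+\sigma^2d$, so its second moment is $\eta n+O(d^2)$. By (4), we also have $0\le\mathbb E[I_vS]\,\mathbb E[I_wS]\le a^2d^2p^d$. Hence, uniformly in $v$ and $w$,
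$$\mathrm{Cov}(I_vS,\,I_wS)=p^{d_{vw}}\big(\eta n+O(d_{vw}^2)\big).\tag{5}$$
Summing over $v,w$ and applying Lemma 4.3 gives
$$\mathrm{Var}(CS)=\eta n\,\mathbb E[C^2]+O(M)=\big(\eta n+O(\log^2n)\big)\,\mathbb E[C^2].\tag{6}$$
Equations (4) and (6) give (2). ∎

### 4.3 Turn-level rewards via the same two lemmas

*Proof of Theorem 4.1(iii).* Take $R=\{v:I_v=1\}$ in Lemma 4.2. Then $Z=nY_3$ and $K=C$, which gives the exact formula in (3).

The covariances $\mathrm{Cov}(I_v,I_w)=p^{d_{vw}}-p^{d_v+d_w}$ are nonnegative. Keeping only those with $v=w$ gives
$$\mathrm{Var}(C)\ge\sum_vp^{d_v}(1-p^{d_v})\ge(1-p)\,\mathbb E[C].\tag{7}$$
This absorbs the term $\kappa\,\mathbb E[C]$ and completes (3).

If $\mathrm{Var}(C)=O(\mathbb E[C])$, then (7) gives $\mathrm{Var}(C)=\Theta(\mathbb E[C])$, so the SNR is $\Theta(\sqrt{\mathbb E[C]})$. If $\mathbb E[C^2]=O(\mathbb E[D]^2)$, then $\sqrt{\mathrm{Var}(C)}=O(\mathbb E[D])$. The SNR is then $\Omega(\mathbb E[C]/\mathbb E[D])$, which is $\Omega(1/\log n)$ by Lemma 4.3. ∎

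This completes the proof of the main theorem.

## 5 Consequences for General Reasoning Graphs

### 5.1 What holds without regularity conditions?

Fu et al. supplement their theorem with three bounds for arbitrary graphs [1, Propositions A.2, A.7 and A.10]. Since (2) and (3) need no hypothesis on the graph, these bounds require no further calculation with the scores.

**Corollary 5.1.** *For arbitrary reasoning graphs,*
$$\mathrm{SNR}(Y_2)=\Omega\Big(\frac{\sqrt{\log n}}{n}\Big),\qquad \mathrm{SNR}(Y_3)=\Omega(n^{-1/2}),\qquad \frac{\mathrm{SNR}(Y_3)}{\mathrm{SNR}(Y_2)}=\Omega\Big(\frac{\sqrt n}{\log n}\Big).$$

The proof is in Appendix A.1.

### 5.2 Does removing (R2) cover new graphs?

It does. Following [1], a *dandelion* is a chain, called its stem, whose last point is the sole parent of a set of leaves.

**Example 5.2.** Let $\ell\to\infty$ through the integers, and put $m=\lceil p^{-\ell}\rceil$ and $r=\lceil2\log_{1/p}\ell\rceil$. At the end of a chain of length $r$, attach $m$ disjoint dandelions, each with stem length $\ell$ and $m$ leaves. These graphs satisfy (R1) and violate (R2). They have $\mathrm{SNR}(Y_2)=\Theta(n^{-1/2})$ and $\mathrm{SNR}(Y_3)=\Theta(1/\log n)$.

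Appendix A.2 verifies this. The example also attains the last bound in Theorem 4.1(iii), as does the hydrangea graph of [1, Example A.11].

## 6 Discussion

Conditioning identifies the source of each rate. Sparse and turn-level rewards obey the same formula, and differ only in whether the number of credited turns is $nI_g$ or $C$. Trajectory-level rewards multiply the progress $C$ by the noise of all $n$ turns, which accounts for the factor $\eta n$ in (6).

**Limitations.** We retain the idealizations of [1]: independent turns, a common success probability, common score moments and no baseline. Each SNR is also measured against the estimator's own mean. The means $a\,\mathbb E[D]/n$ and $a\,\mathbb E[C]/n$ of $Y_2$ and $Y_3$ generally differ, so comparing their SNRs does not by itself compare convergence rates.

**Future work.** Implementations usually subtract a group mean from the reward. This can cancel the leading term of (6) when $C$ is concentrated, so the centered estimator calls for a finer analysis.

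## References

[1] P. Fu, K. Frans, O. Rybkin, S. Levine and A. Kumar. Long-horizon language model reinforcement learning via progressive point matching. arXiv:2609.07303, 2026.

[2] J. W. Roberts and R. Tedrake. Signal-to-noise ratio analysis of policy gradient algorithms. *Advances in Neural Information Processing Systems* 21, 2008.

[3] J. G. Kuba, M. Wen, L. Meng, S. Gu, H. Zhang, D. H. Mguni, J. Wang and Y. Yang. Settling the variance of multi-agent policy gradients. *Advances in Neural Information Processing Systems* 34, 2021.

[4] Y. Pernot and V. Retault. Drowning in routine: Signal dilution in multi-turn agent training. arXiv:2606.22164, 2026.

[5] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics* 15, 1944.

[6] D. Blackwell and M. A. Girshick. On functions of sequences of independent chance vectors with applications to the problem of the "random walk" in $k$ dimensions. *Annals of Mathematical Statistics* 17, 1946.

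[7] L. Goldstein and Y. Rinott. Multivariate normal approximations by Stein's method and size bias couplings. *Journal of Applied Probability* 33, 1996.

[8] N. Ross. Fundamentals of Stein's method. *Probability Surveys* 8, 2011.

## A Proofs for General Reasoning Graphs

### A.1 Worst-case bounds

*Proof of Corollary 5.1.* For the first bound, let $h=\frac12\log_{1/p}n$, and let $N$ be the number of points with $d_v\le h$. Each of these is reached with probability at least $n^{-1/2}$, so $N\le\sqrt n\,\mathbb E[C]$. Every other reached point adds more than $h$ to $D$, so
$$C\le N+D/h.$$
Multiply by $C$ and take expectations. Using $C\le n$ and $\mathbb E[D]\ge\mathbb E[C]\ge p$, we get
$$\mathbb E[C^2]\le N\,\mathbb E[C]+\frac nh\,\mathbb E[D]\le\Big(\sqrt n+\frac n{ph}\Big)\mathbb E[D]^2=O\Big(\frac n{\log n}\Big)\mathbb E[D]^2.$$
Substituting into (2) gives the first bound.

For the second, substitute $\mathrm{Var}(C)\le\mathbb E[C^2]\le n\,\mathbb E[C]$ into (3) and use $\mathbb E[C]\ge p$.

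For the third, divide (3) by (2):
$$\frac{\mathrm{SNR}(Y_3)}{\mathrm{SNR}(Y_2)}=\Theta\left(\sqrt n\cdot\frac{\mathbb E[C]}{\mathbb E[D]}\cdot\sqrt{\frac{\mathbb E[C^2]}{\mathrm{Var}(C)}}\right).$$
The middle factor is $\Omega(1/\log n)$ by Lemma 4.3, and the last is at least $1$. ∎

### A.2 A graph separating the two conditions

*Proof of Example 5.2.* We have $n=r+m(\ell+m)$, so $\ell=\Theta(\log n)$. Also $p^r=\Theta(\ell^{-2})$ and $p^\ell=\Theta(1/m)$.

If the initial chain fails, then $C\le r$. Given that it succeeds, $C-r$ is a sum of $m$ independent dandelion counts. Each count has mean $\sum_{j=1}^{\ell}p^j+mp^{\ell+1}=\Theta(1)$ and is at most $\ell+m$, so its variance is $O(m)$. Their sum thus has mean $\Theta(m)$ and second moment $\Theta(m^2)$. Consequently,
$$\mathbb E[C]=\Theta(m/\ell^2),\qquad \mathbb E[C^2]=\Theta(m^2/\ell^2),\qquad \mathrm{Var}(C)=\Theta(m^2/\ell^2).$$

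The leaves contribute $m^2(r+\ell+1)p^{r+\ell+1}=\Theta(m/\ell)$ to $\mathbb E[D]$, and $D\le(r+\ell+1)C$. Hence $\mathbb E[D]=\Theta(m/\ell)$ and (R1) holds. The two SNRs follow from (2) and (3).

Finally, there are $\Theta(m^4)$ pairs of leaves in different dandelions, each with $d_{vw}=r+2\ell+2$. They contribute $\Theta(m^2)=\Theta(\ell^2\,\mathbb E[C^2])$ to $M$, so (R2) fails. ∎
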